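# Sharp Smoothness Thresholds for the Q-order of Variable Metric Algorithms in Two Variables

Claude

*Autonomous unpublished manuscript*

Variable metric algorithms with perfect line searches are applied to uniformly convex functions of two variables. It is shown that, unless the Taylor terms of degree at most four at the minimizer are separable, the least Q-order jumps from 1 to at least 3/2 as the Hölder smoothness passes a threshold. The threshold is found for every choice of these terms, and it is one of 7/2, 4, (15+√17)/4, 16/3 and 6. For generic cubic terms it is 7/2, and the least Q-order above it is exactly 3/2.

## 1. Introduction

The question considered here is how the Q-order of variable metric algorithms depends on the smoothness of the objective function. Let $F:\mathbb R^2\to\mathbb R$ be twice continuously differentiable and uniformly convex, with minimizer $x^*$, and let $g_k=\nabla F(x_k)$. Given any point $x_1$ and any positive definite matrix $B_1$, the algorithm takes for $x_{k+1}$ the minimizer of $F$ on the line through $x_k$ in the direction $-B_k^{-1}g_k$. The matrices are revised by a formula of Broyden's family that keeps them positive definite, such as BFGS or DFP. If $\delta_k=x_{k+1}-x_k$, the line search and the secant equation give

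$$\delta_k^Tg_{k+1}=0,\qquad \delta_{k+1}^T(g_{k+1}-g_k)=0. \tag{1.1}$$

We call $\{x_k\}$ a *run* if it never reaches $x^*$. If the Hessian is Lipschitz continuous near $x^*$, then every run converges to $x^*$ Q-superlinearly (Powell, 1971; Dixon, 1972). Its Q-order, in the sense of Ortega & Rheinboldt (1970), is

$$\liminf_{k\to\infty}\ \frac{\log\|x_{k+1}-x^*\|}{\log\|x_k-x^*\|}. \tag{1.2}$$

Powell (1984) proved that the R-order in two variables is at least $(1+\sqrt5)/2$, and found that the Q-order may be smaller than the R-order. Yuan (1984) constructed runs of Q-order $1+1/N$ for all large $N$. He asked whether his sequences can come from many times differentiable functions, and suggested that, if they cannot, the Q-order might be related to the continuity of the Hessian. Recently Liu, Li & Wen (2026) obtained Q-order 1 for a $C^\infty$ function that agrees with a quadratic to all orders at $x^*$, leaving the question about Yuan's sequences open. Miao *et al.* (2026) also report a $C^\infty$ example.

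Thus smoothness alone does not raise the least Q-order. We show that the relation suggested by Yuan appears once the Taylor terms of degrees three and four are taken into account, and we find exactly how much smoothness excludes Q-order 1. We also answer his question about the original sequences.

## 2. The Result

For $s=l+\alpha$, where $l$ is an integer and $0<\alpha\le1$, a function is *of class $C^s$* if its derivatives of order $l$ are Hölder continuous with exponent $\alpha$ near $x^*$. In particular, $C^6$ here requires only Lipschitz fifth derivatives.

By affine invariance we take $x^*=0$, $F(0)=0$ and $\nabla^2F(0)=I$. Let $T$ be the sum of $\frac12\|x\|^2$, a cubic form and a quartic form. For $3<s\le\infty$, let $\mathcal F(T,s)$ be the set of functions $F$ as in Section 1 that are of class $C^s$, and for which the derivatives of $F-T$ of order $l$ vanish at the origin whenever $l\le4$ and $l<s$. These sets shrink as $s$ increases.

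A *frame* is a system of orthonormal coordinates $(u,v)$. A polynomial is *separable* if in some frame it is a function of $u$ plus a function of $v$. Given a frame, let $\varphi$ be the non-zero homogeneous part of lowest degree of $\partial^2T/\partial u\partial v$, with $\varphi=0$ if this derivative vanishes identically. After an exchange of the axes if necessary, $\varphi$ has one of the following forms, in which $\alpha\beta\ne0$ and $\gamma$ is arbitrary.

| $\varphi$ | exponent of the frame |
|---|---|
| $\alpha u+\beta v$ | $3$ |
| $\beta v$ | $7/2$ |
| $\alpha u^2+\gamma uv+\beta v^2$ | $4$ |
| $\alpha uv+\beta v^2$ | $(15+\sqrt{17})/4$ |
| $\beta v^2$ | $16/3$ |
| $\alpha uv$ | $6$ |
| $0$ | $\infty$ |

Let $s(T)$ be the largest exponent over all frames. It is infinite exactly when $T$ is separable. If the $u$-axis passes through a maximizer of the cubic form on the unit circle, then $T$ has no term $u^2v$. Hence $s(T)\ge7/2$, with equality exactly when the cubic form is not separable.

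**THEOREM 2.1.** *Let $T$ be as above and let $3<s\le\infty$.*

*(i) If $s>s(T)$, or if $s=s(T)=6$, then every run of every $F\in\mathcal F(T,s)$ has Q-order at least $3/2$.*

*(ii) In all other cases some $F\in\mathcal F(T,s)$ has a run of Q-order exactly $1$.*

**THEOREM 2.2.** *If the cubic part of $T$ is not separable, $s>7/2$ and $F\in\mathcal F(T,s)$, then every run of $F$ has Q-order $3/2$ or $(1+\sqrt5)/2$, and $F$ has a run of Q-order $3/2$.*

*Outline of Proof.* The odd and even iterates of any run approach the origin along two perpendicular lines, which we take as axes. Let $a_k$ be the large coordinate of $x_k$. For odd $k$ we find that

$$\frac{a_{k+2}}{a_{k+1}}\approx\int_0^1\big[F_{uv}(ta_k,a_{k+1})-F_{uv}(0,ta_{k+1})\big]\,dt, \tag{2.1}$$

and the same holds for even $k$ with the axes exchanged.

In a frame of finite exponent, a very slow step needs a very fast one before it, and a very fast step needs cancellation in (2.1). The Taylor remainder contributes $O(|a_k|^{s-2})$ to this expression. Above the threshold it is eventually too small to cancel the leading term, and cancellations among the Taylor terms themselves cannot bring the order below $3/2$.

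Below the threshold, the iteration returns after each cancellation to a state in which another is possible. A fixed point argument turns such an approximate sequence into an exact solution of (1.1), and interpolation supplies $F$. The Appendix gives the complete proofs.

Placing the iterates along perpendicular curves is the device of Yuan (1984), who credits the idea of his proof to Powell. Interpolation by disjoint bumps is used by Liu, Li & Wen (2026) and Xu & Hu (2026), and our separable case adapts the former paper's alternation of fast and slow steps. The comparison of monomials was suggested by the theory of superattracting maps (Favre & Jonsson, 2007), though no result of that theory is needed.

## 3. Discussion

The separable cubic forms are a closed three-parameter family in a space of dimension four, so $s(T)=7/2$ is the generic case. There, third derivatives with Hölder exponent $1/2$ allow Q-order 1, while any larger exponent forces Q-order at least $3/2$. The other finite thresholds all occur for $T=\frac12\|x\|^2+u^3+{}$a quartic form, because a frame with different axes then has exponent at most $7/2$.

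By Theorem 2.1, class $C^6$ suffices for Q-order at least $3/2$ whenever the Taylor polynomial of degree four is not separable. This statement does not extend to degree five, however smooth $F$ is.

**PROPOSITION 3.1.** *There is a uniformly convex $C^\infty$ function of two variables whose Taylor polynomial of degree five at the minimizer is not separable, and which has a run of Q-order $1$.*

The sequence of Yuan (1984) is

$$x_{2i-1}=(t_i^N,\ t_i^{N+1}-t_i^{N^2+N-1})^T,\qquad x_{2i}=(t_i^{N^2+N}-t_i^{2N+2},\ t_i^{N+1})^T, \tag{3.1}$$

where $0<t_1<1$ and $t_{i+1}=t_i^{N+1}$. His question has a negative answer, in the following sharp form.

**PROPOSITION 3.2.** *Let $N\ge3$ and $s>2$. A tail of (3.1) is a run of some uniformly convex function of class $C^s$ if and only if $s\le3+1/(N+1)$.*

All our examples extend to $n>2$ variables by adding squares of the new variables, as in Yuan (1984). The lower bounds are claimed only for two variables and perfect line searches.

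## Appendix

Asymptotic statements about sequences refer to $k\to\infty$, and $A\asymp B$ means that $|A/B|$ lies between positive constants. Given a frame, we write

$$x_k=a_k(1,\tau_k)^T,\qquad g_k=G_k(1,\sigma_k)^T\qquad(k\text{ odd}),$$

and the same with the two components exchanged for even $k$. The numbers $a_k$ and $G_k$ are required to be non-zero. Put

$$r_k=a_{k+1}/a_k,\qquad \gamma_k=G_{k+1}/G_k,\qquad \rho_k=\log|a_{k+1}|/\log|a_k|.$$

For distinct points, (1.1) says that $g_{k+1}\perp\delta_k$ and that $g_{k+1}-g_k$ is a multiple of $g_{k+2}$. It is therefore equivalent to

$$\tau_k=r_k-\sigma_{k+1}(1-r_k\tau_{k+1}),\qquad \sigma_k=\gamma_k+\sigma_{k+2}(1-\gamma_k\sigma_{k+1}). \tag{A.1}$$

Let $P$ be uniformly convex and twice continuously differentiable, with $\nabla P(0)=0$, $\nabla^2P(0)=I$ and a Lipschitz Hessian near $0$. A sequence of pairs $(x_k,g_k)$, defined for large $k$, is a *chain* for $P$ if

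- (A.1) holds, $\sigma_k\to0$, $\tau_k\to0$ and $\sum|r_k|<\infty$;
- $G_k=P_u(x_k)$ for odd $k$, and $G_k=P_v(x_k)$ for even $k$.

Thus one component of $g_k-\nabla P(x_k)$ vanishes. We write the other as $\Delta_k\varepsilon_k$, where $\Delta_k=a_k(1-r_k\tau_{k+1})$, and we call $\varepsilon_k$ the *defect*. The Q-order of a chain is $\liminf\rho_k$, and

$$r_{k+1}\asymp a_k^ia_{k+1}^j\quad\text{implies}\quad\rho_{k+1}=1+j+i/\rho_k+o(1). \tag{A.2}$$

**LEMMA A.1.** *In a suitable frame, any run of $F\in\mathcal F(T,s)$ is a chain for $F$ with zero defects.*

*Proof.* We have $\|x_{k+1}\|=o(\|x_k\|)$ and $g_k=x_k+O(\|x_k\|^2)$. With $y_k=g_{k+1}-g_k$, (1.1) gives

$$x_{k+2}^Ty_k=x_{k+1}^Ty_k=x_k^Tg_{k+1}-x_{k+1}^Tg_k=O(\|x_k\|^2\|x_{k+1}\|).$$

Since $y_k$ is parallel to $g_{k+2}$, the left-hand side is $\asymp\|x_{k+2}\|\|x_k\|$. This gives Powell's bound $\|x_{k+2}\|/\|x_{k+1}\|=O(\|x_k\|)$, so these ratios are summable.

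The angle between the lines spanned by $g_k$ and $g_{k+2}$ is $O(\|x_{k+1}\|/\|x_k\|)$. Hence the lines converge along odd $k$ and along even $k$. The two limits are perpendicular, because $g_{k+1}\perp\delta_k$ and $\delta_k=-g_k+o(\|g_k\|)$. We take them as axes. ∎

Exchanging the axes of a chain amounts to shifting its index by one, so we may do this freely. Now suppose that

$$P_{uv}(u,v)=\sum c_{ij}u^iv^j+O(\|(u,v)\|^p), \tag{A.3}$$

where the sum is finite, $c_{00}=0$ and $p\ge1$. If $P$ is of class $C^s$, we may take any finite $p\le s-2$ and the Taylor terms of degree less than $p$. If $P$ is a polynomial near $0$ we may take $p=\infty$, meaning that there is no remainder and $|a_k|^p=0$.

Let $c^k_{ij}$ be $c_{ij}$ for odd $k$ and $c_{ji}$ for even $k$. Define the positive weights $\omega_{ij}=1/(i+1)$ for $i\ge1$ and $\omega_{0j}=j/(j+1)$ for $j\ge1$, and put

$$\Phi_k=\sum\omega_{ij}c^k_{ij}a_k^ia_{k+1}^j,\qquad W_k=\sum|c^k_{ij}a_k^ia_{k+1}^j|+|a_k|^p,\qquad R_k=\sum_{l>k}|r_l|.$$

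When $r_k\to0$, termwise comparison shows that $W_{k+1}\le W_k$ and $W_{k+2}\le\frac12W_k$ for large $k$. Hence

$$\sum_{l\ge k}W_l=O(W_k). \tag{A.4}$$

**LEMMA A.2.** *Every chain satisfies $\varepsilon_k\to0$ and*

$$\varepsilon_k-\varepsilon_{k+1}=r_{k+1}-\Phi_k+o(W_k+R_k)+O(|a_k|^p). \tag{A.5}$$

*If the defects are zero, then*

$$r_{k+1}=\Phi_k+o(W_k)+O(|a_k|^p). \tag{A.6}$$

*Proof.* By symmetry let $k$ be odd. By (A.1), $x_k-x_{k+1}=\Delta_k(1,-\sigma_{k+1})^T$, and the second component of $g_k-g_{k+1}$ is

$$G_k\sigma_{k+2}(1-\gamma_k\sigma_{k+1})=\Delta_k\varepsilon_k+P_v(x_k)-P_v(x_{k+1}).$$

Let $M_k$ be the mean of $P_{uv}$ on the segment from $x_{k+1}$ to $(a_k,a_{k+1})$, and let $L_k$ be the mean of $P_{vv}$ on the segment from that point to $x_k$. These segments are parallel to the axes, so

$$P_v(x_k)-P_v(x_{k+1})=\Delta_k(M_k-L_k\sigma_{k+1}).$$

Since $G_k=a_k+O(a_k^2)$, division by $\Delta_k$ yields

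$$L_k\sigma_{k+1}+K_k\sigma_{k+2}=M_k+\varepsilon_k,\qquad K_k,\,L_k=1+O(|a_k|+|r_k|). \tag{A.7}$$

In particular $\varepsilon_k\to0$. Integration of (A.3) gives

$$M_k=\sum\frac{c_{ij}+o(c_{ij})}{i+1}a_k^ia_{k+1}^j+O(|a_k|^p),\qquad M_{k+1}=\sum\frac{c_{ij}+o(c_{ij})}{j+1}a_{k+2}^ia_{k+1}^j+O(|a_{k+1}|^p).$$

In the second sum the terms with $i\ge1$ are $o(W_k)$. Hence $M_k-M_{k+1}=\Phi_k+o(W_k)+O(|a_k|^p)$. Further, (A.1) implies

$$\sigma_{k+1}-\sigma_{k+3}=\gamma_{k+1}(1-\sigma_{k+2}\sigma_{k+3})=r_{k+1}(1+o(1)). \tag{A.8}$$

Subtracting two consecutive instances of (A.7), we obtain (A.5) with $R_k$ replaced by $S_k=|\sigma_{k+1}|+|\sigma_{k+2}|+|\sigma_{k+3}|$. Summation of (A.8) shows that $S_k=O(R_k)$, which proves (A.5).

If the defects vanish, we solve (A.7) for $\sigma_{k+1}$ and iterate. The products of the factors $K_l/L_l$ are bounded and $\sigma_l\to0$. Hence $\sigma_{k+1}=O(\sum_{l\ge k}|M_l|)=O(W_k)$ by (A.4). Thus $S_k=O(W_k)$, which proves (A.6). ∎

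**Proof of Theorem 2.1(i).** We apply (A.6) to $P=F$ in the frame of Lemma A.1. Either $s$ exceeds the exponent of this frame, or both equal 6. So $\varphi$ has degree $m\in\{1,2\}$, and it is also the part of lowest degree of $F_{uv}$.

*Case 1: $\varphi$ contains both $u^m$ and $v^m$.* Take $p$ slightly larger than $m$. Then $r_{k+1}\asymp a_k^m$, so $\rho_{k+1}=1+m/\rho_k+o(1)$. The upper and lower limits $U,V$ of $\rho_k$ satisfy $U=1+m/V$ and $V=1+m/U$, whence $U=V$. The Q-order is $(1+\sqrt5)/2$ if $m=1$, and 2 if $m=2$.

*Case 2: $\varphi$ contains $v^m$ but not $u^m$.* Let $u^{m-j}v^j$ be the monomial of $\varphi$ with the least power of $v$. Define $q>1$ and $p_*$ by

$$p_*=m-j+jq,\qquad \frac1q+\frac m{q+p_*}=1. \tag{A.9}$$

For $(m,j)=(1,1),\ (2,1),\ (2,2)$ we find $q=3/2,\ (3+\sqrt{17})/4,\ 5/3$ respectively. In each case $p_*+2$ is the exponent of the frame. Choose $p\le s-2$ with $p_*<p<\lceil p_*\rceil$.

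For even $k$ we have $r_{k+1}\asymp a_k^m$. Hence

$$\rho_{k+2}=1+m/\rho_{k+1}+o(1)\qquad(k\text{ odd}), \tag{A.10}$$

and the upper limit $U$ of $\rho_k$ over odd $k$ is at most $1+m$.

For odd $k$ put $\mu_k=a_k^{m-j}a_{k+1}^j$. Then

$$r_{k+1}=c\mu_k+\kappa a_k^3+o(|\mu_k|+|\kappa a_k^3|)+O(|a_k|^p), \tag{A.11}$$

where $c\ne0$, and $\kappa=0$ unless $j=2$. Indeed the sum in (A.3) is just $\varphi$ unless $j=2$. In that case cubic terms may be present, but $a_ka_{k+1}^2$ and $a_{k+1}^3$ are $o(\mu_k)$, and $a_k^2a_{k+1}=o(a_{k+1}^2+|a_k|^p)$ because $p<4$.

Suppose that $\kappa=0$. For odd $k$,

$$\rho_{k+1}\ge1+\min\{m-j+j\rho_k,\ p\}/\rho_k-o(1).$$

The quotient on the right is non-increasing in $\rho_k$, so (A.10) gives

$$1\le\frac1U+\frac m{U+\min\{m-j+jU,\ p\}}.$$

If $U>q$, this contradicts (A.9). Hence $U\le q$, and then $p>p_*$ implies $|a_k|^p=o(\mu_k)$. So $r_{k+1}\asymp\mu_k$, and $\rho_{k+2}=h(\rho_k)+o(1)$ for odd $k$, where

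$$h(\rho)=1+\frac{m\rho}{(1+j)\rho+m-j}.$$

This function is continuous and non-decreasing, so the upper and lower limits of $\rho_k$ over odd $k$ are fixed points of it. Its only positive fixed point is $q$. Thus $\rho_k\to q$ along odd $k$, and $\rho_k\to1+p_*/q\ge2$ along even $k$. The Q-order is $q\ge3/2$.

Suppose that $\kappa\ne0$, so that $m=j=2$. For odd $k$, (A.11) and $U\le3$ give

$$\rho_{k+1}\ge1+\min\{2,3/\rho_k\}-o(1)\ge2-o(1).$$

To treat the odd indices, fix $0<\eta<1/6$. If $k$ is large and odd and $|\rho_k-3/2|\ge\eta$, then one of the two main terms of (A.11) dominates the other, so $r_{k+1}\asymp a_{k+1}^2+|a_k|^3$. Therefore $\rho_{k+1}\le3+o(1)$, and (A.10) gives $\rho_{k+2}\ge5/3-o(1)>3/2+\eta$. By induction $\rho_l>3/2+\eta$ for all later odd $l$. Hence $\rho_k\le3/2-\eta$ occurs only finitely often, and the Q-order is at least $3/2$.

*Case 3: $\varphi=\alpha uv$.* Here $s\ge6$ and we take $p=4$. For all $k$,

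$$r_{k+1}=\tfrac12\alpha a_ka_{k+1}+\kappa_ka_k^3+o(|a_ka_{k+1}|+|\kappa_ka_k^3|)+O(a_k^4),$$

where $\kappa_k$ depends only on the parity of $k$. Put $w_k=|a_{k+1}|/a_k^2$ and $z_k=|a_k^3/a_{k+1}|$. Then

$$|a_ka_{k+1}|=w_k|a_k|^3,\quad a_k^4=z_k|a_ka_{k+1}|,\quad w_{k+1}=\left|\frac{r_{k+1}}{a_{k+1}}\right|,\quad z_{k+1}=\frac{a_{k+1}^2}{|r_{k+1}|}.$$

So there are constants $0<\eta<1<C$ for which the following hold when $k$ is large.

(a) If $z_k\le\eta$, and either $\kappa_k=0$ or $w_k\ge1/\eta$, then $r_{k+1}\asymp a_ka_{k+1}$. Hence $w_{k+1}\le C|a_k|$ and $z_{k+1}\le C|r_k|$.

(b) If $\kappa_k\ne0$ and $w_k\le\eta$, then $r_{k+1}\asymp a_k^3$. Hence $w_{k+1}\le Cz_k$ and $z_{k+1}\le Cw_k^2|a_k|$.

By (a) and (b), the pair of inequalities $w_k\le\eta$, $z_k\le\eta/C$ passes from $k$ to $k+1$ for all large $k$, and it implies $\rho_k>2$. Suppose that $\rho_k<3/2$ infinitely often. Along these indices $w_k\to\infty$ and $z_k\to0$, so (a) shows that the pair holds at arbitrarily large indices. Then $\rho_k>2$ for all large $k$, which is a contradiction. ∎

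We turn to the examples. Let $\chi$ be a $C^\infty$ function on $\mathbb R^2$ that equals 1 near the origin and vanishes for $\|x\|\ge1/4$. When a polynomial $P=\frac12\|x\|^2+P_1$ with $P_1=O(\|x\|^3)$ is used below, it is replaced by $\frac12\|x\|^2+\chi(x/\lambda)P_1$. For small $\lambda>0$ this function is uniformly convex, and it is unchanged near $0$.

**LEMMA A.3.** *Let $s>2$. Let non-zero vectors $x_k,g_k$ satisfy (1.1), $\|x_{k+1}\|/\|x_k\|\to0$ and $g_k-\nabla P(x_k)=O(\|x_k\|^{s-1})$. Then a tail of $\{x_k\}$ is a run of a uniformly convex function $F=P+\Psi$, where $\Psi$ is of class $C^s$ and its derivatives of order less than $s$ vanish at $0$. One function $\Psi$ serves for all $s$ for which the hypothesis holds, and $\Psi=0$ if $g_k=\nabla P(x_k)$ for large $k$.*

*Proof.* For a large $k_1$ put

$$\Psi(x)=\sum_{k\ge k_1}\chi\Big(\frac{x-x_k}{\|x_k\|}\Big)\,(g_k-\nabla P(x_k))^T(x-x_k).$$

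The supports are disjoint, so $\nabla F(x_k)=g_k$. For every $l$, the derivatives of order $l$ of $\Psi$ are $O(\|x\|^{s-l})$ on $x\ne0$. This gives the stated smoothness. It also makes $\nabla^2\Psi$ uniformly small when $k_1$ is large, so $F$ is uniformly convex.

Strict convexity and (1.1) give $\delta_{k_1}^Tg_{k_1}<0$. Hence there is a positive definite $B$ with $B\delta_{k_1}=-g_{k_1}$, and we start from $x_{k_1}$ with this matrix. Each later search direction is orthogonal to the last gradient difference, which is non-zero. By (1.1) and induction, the search direction at $x_k$ is parallel to $\delta_k$, and the line minimizer is $x_{k+1}$. ∎

The next lemma is of Poincaré–Miranda type. The set $E$ contains the indices at which the defect is allowed to change.

**LEMMA A.4.** *Let $P$ satisfy (A.3), let $s>2$, and let $E$ be a set of positive integers. For each $k\notin E$ let $\theta_k$ range over a compact interval whose distinct end points are labelled $\theta_k^+$ and $\theta_k^-$, in either order. Let the $a_k$ be non-zero continuous functions of $\theta=(\theta_k)$ such that, for a constant $C$ and all $k$ and $\theta$,*

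$$|r_k|\le1/4,\qquad|r_{k+1}|\le C|a_k|. \tag{A.12}$$

*Suppose that the following hold for each $\theta$, with some $c>0$.*

*(I) For $k\notin E$, $|a_k|^p=o(W_k)$. Further, if $k\notin E$ is large and $\theta_k=\theta_k^\pm$, then $\pm(r_{k+1}-\Phi_k)>c(W_k+R_k)$.*

*(II) For $k\in E$, $W_k+R_k=O(|a_k|^{s-2})$.*

*Then for some $\theta$ the numbers $a_k$ belong to a chain that satisfies the hypotheses of Lemma A.3. The chain does not depend on $s$, and its defects eventually vanish if $E$ is empty.*

*Proof.* By (A.12), $a_k$ and $r_k$ are $O(4^{-k})$ uniformly in $\theta$. Take $k_0$ large, and regard $\theta$ and $\sigma_k,\tau_k\in[-2^{-k},2^{-k}]$, $k\ge k_0$, as unknowns. They determine $x_k$, $G_k$, $g_k$ and $\varepsilon_k$ continuously, and $\gamma_k=O(4^{-k})$ uniformly.

Define a map that replaces $\tau_k$ and $\sigma_k$ by the right-hand sides of (A.1). These lie in $[-2^{-k},2^{-k}]$ when $k_0$ is large. For $k\ge k_0$ with $k\notin E$, the map replaces $\theta_k$ by the point of its interval nearest to

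$$\theta_k-(\theta_k^+-\theta_k^-)(\varepsilon_k-\varepsilon_{k+1}).$$

This is a continuous map of a product of compact intervals into itself. By the Schauder–Tychonoff theorem it has a fixed point, which gives a chain.

For large $k\notin E$, (A.5) and (I) show that an end point $\theta_k$ would be moved by the map. Hence $\theta_k$ is interior, and so $\varepsilon_k=\varepsilon_{k+1}$. Since $\varepsilon_k\to0$, (A.5) and (II) now give

$$\varepsilon_k=\sum_{l\ge k,\ l\in E}(\varepsilon_l-\varepsilon_{l+1})=O(|a_k|^{s-2}).$$

Therefore $g_k-\nabla P(x_k)=O(\|x_k\|^{s-1})$. ∎

In every application below, $a_1$ and $r_1$ are small and positive, and (A.12) follows by induction. The signs of the $a_k$ do not depend on $\theta$. We shall use two bounds on $R_k$. First, (A.12) gives $R_k=|r_{k+1}|+O(|a_{k+1}|)$. Second, if $r_{k+1}=O(W_k)$ for all $k$, then (A.4) gives $R_k=O(W_k)$.

**Proof of Theorem 2.1(ii).** Take a frame whose exponent is $s(T)$, and let $P=T$ and $p=\infty$.

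*Exponent $\infty$.* Here $W_k=0$. Let $E$ contain all indices. Put $r_{k+1}=a_{k+1}^{k^2}$ for odd $k$ and $r_{k+1}=a_k^k$ for even $k$. Then $R_k=O(a_k^k)$, so (II) holds for every $s$, and we obtain $F\in\mathcal F(T,\infty)$. For odd $k$ we have $\rho_{k+2}=1+(k+1)/(1+k^2)\to1$.

*Exponent 4.* For $s\le4$ the set $\mathcal F(T,s)$ does not depend on the quartic part of $T$. Deleting that part makes $T$ separable, and the previous example applies.

*Exponents $7/2$, $(15+\sqrt{17})/4$ and $16/3$.* We use the notation of Case 2. Let $\nu_k$ be the term of $\Phi_k$ that is a multiple of $\mu_k$ if $k$ is odd, and of $a_k^m$ if $k$ is even. For an infinite set $E$ of odd integers $k\ge3$, to be chosen, define

$$r_{k+1}=\theta_k\nu_k,\quad\tfrac12\le\theta_k\le\tfrac32\quad(k\notin E),\qquad\qquad r_{k+1}=a_{k+1}^k\quad(k\in E). \tag{A.13}$$

All other terms of $\Phi_k$ are $o(\nu_k)$. This follows from $r_k\to0$, except for a possible term in $a_k^2$ when $m=1$ and $k$ is odd. For that term it follows from $a_{k+1}\asymp a_ka_{k-1}$. Thus $W_k\asymp\nu_k$ and $R_k=O(W_k)$, and (I) holds.

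For odd $k$ let $\xi_k=|a_k|^q/|a_{k+1}|$. If $k\notin E$, then (A.13) gives

$$a_{k+2}\asymp\xi_k^{(m-j)/q}|a_{k+1}|^{1+p_*/q},\qquad a_{k+3}\asymp a_{k+2}a_{k+1}^m,$$

with constants independent of $k$, $\theta$ and $E$. By (A.9), $(q-1)(1+p_*/q)=m$, so $\xi_{k+2}\asymp\xi_k^{(m-j)(q-1)/q}$. This exponent lies in $[0,\frac12)$. Hence, for a constant $C_0$,

$$|\log\xi_{k+2}|\le\tfrac12|\log\xi_k|+C_0\qquad(k\text{ odd},\ k\notin E). \tag{A.14}$$

We choose the elements of $E$ in turn. When $k\in E$ has been chosen, $|\log\xi_{k+2}|$ is bounded over all $\theta$ by compactness. By (A.14), the next element $k'$ can be taken so large that $|\log\xi_{k'}|\le2C_0+1$ for all $\theta$.

On $E$ we then have $W_k\asymp\mu_k\asymp|a_k|^{p_*}$. So (II) holds with $s=p_*+2=s(T)$, and we obtain $F\in\mathcal F(T,s(T))$. For $k\in E$ we have $\rho_{k+1}=k+1$, and (A.2) gives $\rho_{k+2}\to1$.

*Exponent 6.* Here $\Phi_k=\frac12\alpha a_ka_{k+1}$. Let $E=\{k:k\not\equiv2\pmod3\}$, and with $\frac12\le\theta_k\le\frac32$ define

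$$r_{k+1}=a_{k+1}^k\ \ (k\equiv0),\qquad r_{k+1}=a_k^4\ \ (k\equiv1),\qquad r_{k+1}=\theta_k\Phi_k\ \ (k\equiv2).$$

Along $k\equiv0$ we have $\rho_{k+1}=k+1$, then $\rho_{k+2}\to1$, and then $\rho_{k+3}\to3$. Consequently:

- for $k\equiv0$, $W_k=|a_k|^{4+o(1)}$ and $R_k=O(a_{k+1}^4)$;
- for $k\equiv1$, $W_k+R_k=O(a_k^4)$;
- for $k\equiv2$, $R_k=|r_{k+1}|+O(|a_{k+2}|)=O(W_k)$.

So (I) holds, and (II) holds for every $s<6$. We obtain one function that lies in $\mathcal F(T,s)$ for all $s<6$ and has a run of Q-order 1. ∎

**Proof of Theorem 2.2.** Every frame has exponent 3 or $7/2$. Cases 1 and 2, with $m=1$, give the Q-orders $(1+\sqrt5)/2$ and $3/2$ respectively.

For the last assertion take a frame of exponent $7/2$. Let $P=F$, and choose $p\le s-2$ in $(3/2,2)$. Use (A.13) with $E$ empty. Then $\Phi_k=\nu_k$, and (A.14) gives $a_{k+1}\asymp|a_k|^{3/2}$ for odd $k$. Hence $|a_k|^p=o(\nu_k)$ for both parities, and (I) holds. Lemmas A.4 and A.3 provide a run of $F$ itself. Its ratios $\rho_k$ tend to $3/2$ along odd $k$ and to 2 along even $k$. ∎

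**Proof of Proposition 3.1.** Let $p=\infty$ and

$$P=\tfrac12(u^2+v^2)+4u^3v^2+uv^4-8u^5v.$$

A separable quintic form is either a multiple of a fifth power or has no repeated factor. Hence $uv^2(4u^2+v^2)$ is not separable.

Let $E$ be empty, and let $J$ be an infinite set of odd integers with $1\in J$. For even $k$ let $\frac34\le\theta_k\le\frac54$. For odd $k$ let $n\ge0$ be least with $k+2n\in J$, and put

$$\tfrac12\,16^{-n}\le\theta_k\le\tfrac54\,4^{-n},\qquad a_{k+1}=a_k^2/\theta_k,\qquad a_{k+2}=\theta_{k+1}\theta_{k+2}a_{k+1}^3.$$

For even $k$ we have $r_{k+1}=\theta_ka_k^3$, $\Phi_k=a_k^3(1+o(1))$ and $W_k+R_k=O(a_k^3)$, so (I) holds.

For odd $k$ we have $\Phi_k=8a_k^2a_{k+1}-8a_k^4+3a_{k+1}^3$ and $a_{k+1}=\theta_kr_k^2=o(\theta_k)$. Therefore

$$\frac{r_{k+1}-\Phi_k}{a_{k+1}^2}=D_k+o(\theta_k),\qquad\frac{W_k+R_k}{a_{k+1}^2}=O(\theta_k+\theta_{k+2}),$$

where $D_k=\theta_{k+1}\theta_{k+2}-8\theta_k(1-\theta_k)$. At the end points we have the following bounds.

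- If $n=0$, then $D_k\le-7/16$ at the lower end and $D_k\ge5/2$ at the upper end.
- If $n\ge1$ and $\theta_k$ is at the lower end, then $\theta_{k+2}\ge16\theta_k$, so $D_k\ge\theta_{k+2}/4$.
- If $n\ge1$ and $\theta_k$ is at the upper end, then $\theta_{k+2}\le4\theta_k$ and $\theta_k\le5/16$, so $D_k\le-\theta_k/2$.

Thus (I) holds, and Lemmas A.4 and A.3 give a run of $P$.

It remains to choose $J$. For $k\in J$, the number $a_{k+1}$ has a positive lower bound that depends only on the elements of $J$ up to $k$. We take the next element so large that $a_{k+2}\le a_{k+1}^k$ for all $\theta$. Then $\rho_{k+1}\ge k$, and $\rho_{k+2}=1+3/\rho_{k+1}+o(1)\to1$ along $J$. ∎

**Proof of Proposition 3.2.** Let $k=2i-1$ be large and let $t=t_i$. For the points (3.1) we have $r_k=t$ and $r_{k+1}=t^{N^2-1}$. The first equation of (A.1) is equivalent to

$$\sigma_k=\frac t{1-t^N+t^{N^2+N-2}},\qquad\sigma_{k+1}=\frac{t^{N^2-1}}{1+t^{N+2}-t^{N^2}}.$$

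The second is equivalent to $\gamma_l=(\sigma_l-\sigma_{l+2})/(1-\sigma_{l+1}\sigma_{l+2})$. Since $N\ge3$, it gives

$$\gamma_k/r_k=1+O(t^{2N}),\qquad\gamma_{k+1}/r_{k+1}=1-t^{N+2}(1+o(1)).$$

So (1.1) determines the gradients up to one non-zero factor, and $G_l/a_l$ has a non-zero limit. Scaling this limit to 1, we obtain $G_l=a_l\prod_{n\ge l}r_n/\gamma_n$, that is,

$$G_k=t^N+t^{2N+2}(1+o(1)),\qquad G_{k+1}=t^{N+1}+t^{2N+3}(1+o(1)). \tag{A.15}$$

These expansions agree with those that Yuan (1984) found for his particular solution.

Suppose that a tail of (3.1) is a run of a function $F$ of class $C^s$, where $s>3+1/(N+1)$. We may assume $s\le4$. With $b=t^{N+1}$ we have $x_{k+1}=(b^N-b^2,b)^T$, so Taylor's theorem gives

$$G_{k+1}=F_v(x_{k+1})=c_1b+c_2b^2+O(b^{s-1})$$

for constants $c_1,c_2$. But (A.15) says that $G_{k+1}=b+b^{2+1/(N+1)}(1+o(1))$, which is a contradiction.

Conversely, define $g_l$ by the above values of $\sigma_l$ and $G_l$, so that (1.1) holds. Let $P=\frac12(u^2+v^2)+uv^2$, whose gradient is $(u+v^2,\ v+2uv)^T$. Both $g_k$ and $\nabla P(x_k)$ equal $(t^N,t^{N+1})^T+O(t^{2N+1})$. Both $g_{k+1}$ and $\nabla P(x_{k+1})$ equal $(0,t^{N+1})^T+O(t^{2N+3})$. Hence $g_l-\nabla P(x_l)=O(\|x_l\|^{2+1/(N+1)})$ for both parities, and Lemma A.3 applies with $s=3+1/(N+1)$. ∎
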